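\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\gap}{\mathsf{gap}}

\title{Minimizing the Utility Gap of a Stable Matching\\ by Two Runs of Deferred Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a many-to-many market with strict preferences and at most $n$ agents on each side, in which designated agents have utilities consistent with their preferences. Sheng and Yokoi proved that a stable matching minimizing the difference between the largest and smallest of these utilities, or their ratio if they are positive, can be found in $O(n^4+n^2T_v)$ time, where $T_v$ is the cost of evaluating one utility. Their proof rests on the theory of the rotation poset.

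We give a short proof that starts from the definition of stability and quotes no theorem on stable matchings. We run deferred acceptance twice, each time continuing past its usual end under a greedy rule, and show that the meet of two matchings, one from each run, is optimal. With standard data structures, the same algorithm takes $O(n^2\log n+n^2T_v)$ time.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The deferred-acceptance algorithm of Gale and Shapley \cite{GS62} finds a stable matching between two sides, here a set $S$ of students and a set $L$ of laboratories. Its outcome favors the side that proposes, and much work has gone into selecting a fairer one. In one-to-one markets, the total rank of the assigned partners \cite{ILG87} and the worst such rank \cite{Gus87} can be minimized in polynomial time, whereas making the total ranks of the two sides as close as possible is NP-hard \cite{Kato93}.

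Sheng and Yokoi \cite{SY26} recently proposed to measure unfairness by the \emph{utility gap}: the difference, or the ratio, between the largest and the smallest utility in a given set $A$ of agents. Their markets are many-to-many with strict preferences. Their utilities are arbitrary functions of the partner sets that are consistent with the preferences, and positive in the ratio case. Their main theorem \cite{SY26} says that a stable matching of minimum gap can be computed in $O(n^4+n^2T_v)$ time, where $n=\max\{|S|,|L|\}$ and $T_v$ is the time for one utility evaluation.

\subsection*{Our Contribution}

We give an elementary proof of this theorem, under the same assumptions and with the same bound (Theorem~\ref{thm:main}). It consists of four short lemmas and a comparison of two intervals, and a naive implementation already meets the bound. Appendix~\ref{app:extra}, on which the proof does not depend, lowers the running time to $O(n^2\log n+n^2T_v)$.

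\paragraph*{Algorithm Overview.}
Deferred acceptance can be restarted from a stable matching by making some student propose once more. At the stable matchings reached later, students are no better off and laboratories are no worse off. Restarting can therefore narrow the gap in only two ways: by lowering the best-off student or by raising the worst-off laboratory. We pursue these two aims in separate runs, called \emph{sweeps}, each of which visits $O(n^2)$ stable matchings. We then choose one matching from each sweep and return their meet, in which each student has the smaller of her two utilities and each laboratory has the larger.

\paragraph*{Comparison with the Existing Proof.}
The only earlier proof known to us is the one in \cite{SY26}. It quotes six theorems from \cite{BB00,BAM07,EMMM12}: the rural hospitals theorem, the comparability of stable partner sets, the lattice theorem, the reachability of all stable matchings by rotations, the rotation-poset representation, and the $O(n^2)$-time construction of a rotation digraph. It goes on to show that the rotations involving one agent form a chain, derives a test for whether all utilities can be placed in a given interval, and searches the intervals with a sliding window.

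Our proof has no rotations, no feasibility test, and no list of candidate utility values. The structure it does need, including the existence of meets, comes from one counting argument (Lemma~\ref{lem:compare}). We do not revisit the other results of \cite{SY26}, which concern minimum cuts, submodularity, and ties.

\subsubsection*{Further Related Work}

Our ingredients are classical. Describing a stable matching by a set of proposals, and comparing two such sets by counting on both sides, are familiar from the fixed-point approach of Adachi \cite{Ada00}, Fleiner \cite{Fle03}, and Hatfield--Milgrom \cite{HM05}. Meets go back to Conway (see \cite{Knu76}) and, for many-to-many markets, appear in Ba\"{\i}ou--Balinski \cite{BB00}. Lemmas~\ref{lem:settled}--\ref{lem:meet} are thus known in substance, and we prove them to keep the argument self-contained.

Restarting deferred acceptance is a form of the breakmarriage operation of McVitie--Wilson \cite{MW71}. Applying it repeatedly on behalf of a worst-off agent is the idea behind the minimum-regret algorithms of Selkow (see \cite{Knu76}) and Gusfield \cite{Gus87}; Hosseini--Zhang \cite{HZ24} use it with cardinal utilities. Our laboratory sweep adapts this idea, and its analysis follows the principle that Garg \cite{Garg18} formulates as advancing a forbidden index of a lattice-linear predicate. What we believe to be new is the pairing with an independent sweep for the best-off student, and the fact that one meet then yields a minimum gap.

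Among nearby problems, Cooper--Manlove \cite{CM20} use rotations to minimize the difference between the worst ranks on the two sides of a one-to-one market. Cs\'aji--Sun \cite{CS26} minimize the sum or the maximum of arbitrary institutional costs in many-to-one markets, and also restart deferred acceptance to enforce diversity bounds. Fleiner--Frank--Kir\'aly \cite{FFK24} handle linear objectives without rotations. Minimizing a largest value minus a smallest value over a combinatorial family is known as balanced optimization \cite{MPTW84}.

\section{Problem Setting}
\label{sec:setting}

We work in the model of \cite{SY26}. Let $S$ and $L$ be disjoint nonempty finite sets, let $n=\max\{|S|,|L|\}$, and let $E\subseteq S\times L$ be the set of acceptable pairs. For $F\subseteq E$ and an agent $a\in S\cup L$, write $F(a)$ for the set of agents paired with $a$ in $F$. Every agent $a$ has an integer capacity $q_a\geq1$ and a strict preference order $\succ_a$ on $E(a)$, given as a list from best to worst.

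A \emph{matching} is a set $M\subseteq E$ with $|M(a)|\leq q_a$ for all $a$. In a matching $M$, agent $a$ \emph{wants} $x\in E(a)$ if $|M(a)|<q_a$ or $a$ prefers $x$ to some member of $M(a)$. A pair in $E\setminus M$ \emph{blocks} $M$ if its two agents want each other, and $M$ is \emph{stable} if no pair blocks it.

The input also contains a nonempty set $A\subseteq S\cup L$ and, for each $a\in A$, a function $v_a\colon 2^{E(a)}\to\mathbb R$ that can be evaluated in time $T_v$. These functions are \emph{consistent} with the preferences:
\begin{itemize}
\item[($\star$)] $v_a(X)\geq v_a(Y)$ whenever $|X|=|Y|$ and $a$ prefers each member of $X$ to each member of $Y\setminus X$.
\end{itemize}
The \emph{utility} of $a\in A$ in $M$ is $u_a(M)=v_a(M(a))$. The task is to find a stable matching $M$ minimizing
\[
\Delta(M)=\gap\Bigl(\min_{a\in A}u_a(M),\ \max_{a\in A}u_a(M)\Bigr).
\]
In the \emph{difference version}, $\gap(x,y)=y-x$. In the \emph{ratio version}, $\gap(x,y)=y/x$, and utilities in stable matchings are assumed to be positive. In both, $\gap(x,y)$ does not increase when the interval $[x,y]$ shrinks. Arithmetic operations and comparisons on utilities count as single steps.

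\section{Preliminaries}
\label{sec:preliminaries}

A \emph{proposal set} is a set $P\subseteq E$ such that, for every student $s$, the set $P(s)$ is a prefix of her list. It determines a set $M_P\subseteq P$, in which every laboratory $\ell$ keeps its best $\min\{q_\ell,|P(\ell)|\}$ students from $P(\ell)$. A student may exceed her capacity in $M_P$.

A student $s$ is \emph{active} at $P$ if $|M_P(s)|<q_s$ and $P(s)\neq E(s)$. We call $P$ \emph{settled} if no student is active at $P$ and $M_P$ is a matching.

\begin{lemma}
\label{lem:settled}
The stable matchings are exactly the sets $M_P$ with $P$ settled.
\end{lemma}

\begin{proof}
Let $P$ be settled and let $(s,\ell)\in E\setminus M_P$. If $(s,\ell)\in P$, then $\ell$ keeps $q_\ell$ students better than $s$. If $(s,\ell)\notin P$, then $s$, not being active, has $q_s$ partners; they lie in $P(s)$ and so are better than $\ell$. In neither case does the pair block $M_P$.

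Conversely, let $M$ be stable. Put $P(s)=E(s)$ if $|M(s)|<q_s$, and otherwise let $P(s)$ be the prefix ending with the worst partner of $s$. Then $M\subseteq P$. Any student in $P(\ell)\setminus M(\ell)$ wants $\ell$, so by stability $M(\ell)$ consists of $q_\ell$ better students. Hence $M_P=M$, and $P$ is settled.
\end{proof}

\section{Proposed Algorithm}
\label{sec:algorithm}

\subsection{Structural Observations}

We say that a stable matching $M$ \emph{dominates} a stable matching $N$ if $u_s(M)\geq u_s(N)$ for all $s\in A\cap S$ and $u_\ell(M)\leq u_\ell(N)$ for all $\ell\in A\cap L$.

At a proposal set $P$, every agent has a \emph{key student}. A student is her own key student. The key student of a laboratory $\ell$ is its worst student in $M_P(\ell)$, or an arbitrary student if $M_P(\ell)=\emptyset$. The last part of the next lemma says that an agent can get new stable partners only if its key student proposes again.

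\begin{lemma}
\label{lem:compare}
Let $P\subseteq Q$ be proposal sets, with $Q$ settled.
\begin{description}
\item[\normalfont (i)] A student $s$ with $P(s)=Q(s)$ is not active at $P$.
\end{description}
If no student is active at $P$, then also:
\begin{description}
\item[\normalfont (ii)] $P$ is settled and $M_P$ dominates $M_Q$.
\item[\normalfont (iii)] $M_P(a)=M_Q(a)$ for every agent $a$ whose key student $s$ at $P$ satisfies $P(s)=Q(s)$.
\end{description}
\end{lemma}

\begin{proof}
A laboratory that keeps a student still keeps her when she has fewer competitors. Thus
\begin{equation}
\label{eq:keep}
M_Q\cap P\subseteq M_P.
\end{equation}
In particular, for every student $s$,
\begin{equation}
\label{eq:same}
P(s)=Q(s)\quad\Longrightarrow\quad M_Q(s)\subseteq M_P(s).
\end{equation}

(i) By \eqref{eq:same}, if such a student were active at $P$, she would be active at $Q$.

(ii) Every student $s$ has $|M_P(s)|\geq|M_Q(s)|$, because either $|M_P(s)|\geq q_s$, or $P(s)=E(s)=Q(s)$ and \eqref{eq:same} applies. Every laboratory $\ell$ has $|M_P(\ell)|\leq|M_Q(\ell)|$, because $P(\ell)\subseteq Q(\ell)$. Summing over each side gives $|M_P|\geq|M_Q|\geq|M_P|$, and therefore
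\begin{equation}
\label{eq:size}
|M_P(a)|=|M_Q(a)|\qquad\text{for every agent }a.
\end{equation}
So $M_P$ is a matching and $P$ is settled. By \eqref{eq:keep}, the laboratories in $M_Q(s)\setminus M_P(s)$ lie outside the prefix $P(s)$, so $s$ ranks them below all of $M_P(s)$. The students in $M_P(\ell)\setminus M_Q(\ell)$ lie in $Q(\ell)$ and are not kept there, so $\ell$ ranks them below all of $M_Q(\ell)$. Domination now follows from \eqref{eq:size} and ($\star$).

(iii) By \eqref{eq:same} and \eqref{eq:size}, $M_P(s)=M_Q(s)$, which is the claim if $a$ is a student. Let $a$ be a laboratory. By \eqref{eq:size}, it suffices to show $M_P(a)\subseteq M_Q(a)$, and we may assume $M_P(a)\neq\emptyset$. Then $a\in M_P(s)=M_Q(s)$. Hence at $Q$ the laboratory $a$ keeps $s$, and with her every better student of $Q(a)$. Since $s$ is the worst member of $M_P(a)\subseteq Q(a)$, the inclusion follows.
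\end{proof}

\begin{lemma}
\label{lem:meet}
From stable matchings $M$ and $M'$, one can compute in $O(n^2)$ time a stable matching $M\wedge M'$ in which each $s\in A\cap S$ has utility $\min\{u_s(M),u_s(M')\}$ and each $\ell\in A\cap L$ has utility $\max\{u_\ell(M),u_\ell(M')\}$.
\end{lemma}

\begin{proof}
The model is symmetric in $S$ and $L$, so it suffices to prove the statement with $\min$ and $\max$ exchanged. Construct settled sets $Q,Q'$ with $M=M_Q$ and $M'=M_{Q'}$ as in Lemma~\ref{lem:settled}, and let $P=Q\cap Q'$. Prefixes of a list are nested, so every student $s$ has $P(s)=Q(s)$ or $P(s)=Q'(s)$. Apply Lemma~\ref{lem:compare} to $P\subseteq Q$ and to $P\subseteq Q'$. By (i), no student is active at $P$. By (ii), $M_P$ is stable and dominates both $M$ and $M'$. By (iii), $M_P(a)\in\{M(a),M'(a)\}$ for every agent $a$. Thus $M_P$ is the required matching. Each of $Q$, $Q'$, $P$, and $M_P$ is obtained by scanning the lists.
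\end{proof}

\subsection{Algorithm Description}

For a side $B\in\{S,L\}$ and a stable matching $M$, let
\[
\lo_B(M)=\min_{a\in A\cap B}u_a(M),\qquad \hi_B(M)=\max_{a\in A\cap B}u_a(M),
\]
where $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. Algorithm~\ref{alg:sweep} is the sweep for side $B$; all free choices in it are made by smallest index. Let $\M_B$ be the list of matchings it records.

\begin{algorithm}[ht]
\caption{Sweep for side $B\in\{S,L\}$}
\label{alg:sweep}
$P\gets\emptyset$\;
\While{\textnormal{true}}{
  \uIf{some student is active at $P$}{
    select an active student $s$\;
  }
  \uElseIf{$P$ is settled}{
    record $M_P$\;
    let $a\in A\cap B$ have the largest utility in $M_P$ if $B=S$, and the smallest if $B=L$ (let $a$ be any agent if $A\cap B=\emptyset$)\;\label{line:target}
    select the key student $s$ of $a$ at $P$\;
  }
  \Else{stop\;}
  \lIf{$P(s)=E(s)$}{stop}
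  add $(s,\ell)$ to $P$, where $\ell$ is the first laboratory on the list of $s$ outside $P(s)$\;
}
\end{algorithm}

Every iteration except the last enlarges $P$, so there are at most $|E|+1$ iterations. All recorded matchings are stable by Lemma~\ref{lem:settled}. As long as only active students have proposed, no capacity is exceeded. Hence the first iteration without an active student records a matching, and in particular a stable matching exists.

\begin{lemma}
\label{lem:sweep}
For every stable matching $N$, there are $M\in\M_S$ and $M'\in\M_L$, both dominating $N$, such that $\hi_S(M)\leq\hi_S(N)$ and $\lo_L(M')\geq\lo_L(N)$.
\end{lemma}

\begin{proof}
Write $N=M_Q$ with $Q$ settled. In the sweep for side $B$, consider the last iteration that begins with $P\subseteq Q$. If it selects a student $s$, then $P(s)=Q(s)$, since otherwise her next proposal would exist and lie in $Q$. By Lemma~\ref{lem:compare}(i), this iteration cannot select an active student, so no student is active. By (ii), it records $M_P$, which dominates $N$. By (iii), the agent $a$ of line~\ref{line:target} has $M_P(a)=N(a)$.

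If $A\cap B=\emptyset$, the required inequality is trivial. Otherwise, $\hi_S(M_P)=u_a(N)\leq\hi_S(N)$ when $B=S$, and $\lo_L(M_P)=u_a(N)\geq\lo_L(N)$ when $B=L$.
\end{proof}

For $M\in\M_S$ and $M'\in\M_L$, define
\begin{align*}
\alpha(M,M')&=\min\{\lo_S(M),\ \lo_S(M'),\ \lo_L(M')\},\\
\beta(M,M')&=\max\{\hi_L(M),\ \hi_L(M'),\ \hi_S(M)\}.
\end{align*}
Since $A\neq\emptyset$, both numbers are utilities that occur in $M$ or $M'$. They are therefore finite, and positive in the ratio version. Algorithm~\ref{alg:main} uses them to choose a pair.

\begin{algorithm}[ht]
\caption{Minimum utility gap}
\label{alg:main}
Run the two sweeps to obtain $\M_S$ and $\M_L$\;
Find $(M,M')\in\M_S\times\M_L$ minimizing $\gap(\alpha(M,M'),\beta(M,M'))$\;\label{line:pair}
\Return $M\wedge M'$\;
\end{algorithm}

\begin{theorem}[Sheng--Yokoi \cite{SY26}]
\label{thm:main}
In a many-to-many market with strict preferences and value functions satisfying $(\star)$, a stable matching minimizing $\Delta$ can be found in $O(n^4+n^2T_v)$ time. This holds for the difference version and, with positive utilities, for the ratio version.
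\end{theorem}

\begin{proof}
Let $(M,M')\in\M_S\times\M_L$. In $M\wedge M'$, by Lemma~\ref{lem:meet}, the students of $A$ have utilities between $\min\{\lo_S(M),\lo_S(M')\}$ and $\hi_S(M)$, and the laboratories of $A$ have utilities between $\lo_L(M')$ and $\max\{\hi_L(M),\hi_L(M')\}$. So all utilities lie in $[\alpha(M,M'),\beta(M,M')]$, and
\begin{equation}
\label{eq:upper}
\Delta(M\wedge M')\leq\gap(\alpha(M,M'),\beta(M,M')).
\end{equation}

Now let $N$ be any stable matching, with smallest utility $x$ and largest utility $y$, and take $M,M'$ from Lemma~\ref{lem:sweep}. Both dominate $N$, so $\lo_S(M),\lo_S(M')\geq x$ and $\hi_L(M),\hi_L(M')\leq y$. The lemma also gives $\lo_L(M')\geq x$ and $\hi_S(M)\leq y$. Hence
\[
[\alpha(M,M'),\beta(M,M')]\subseteq[x,y],
\]
and the minimum in line~\ref{line:pair} of Algorithm~\ref{alg:main} is at most $\gap(x,y)=\Delta(N)$. By \eqref{eq:upper}, the output is optimal.

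For the running time, a sweep has $O(n^2)$ iterations. Apart from utility evaluations, each takes $O(n^2)$ time, even if $M_P$ is recomputed from scratch. We evaluate $v_a$ at the first recorded matching, and at a later one only if the partners of $a$ differ from those in the previous record. One proposal changes the partners of at most three agents: the proposer, the laboratory, and a displaced student. A sweep therefore needs at most $|A|+3|E|=O(n^2)$ evaluations. We store $\lo_S,\hi_S,\lo_L,\hi_L$ with each record, so that each of the $O(n^4)$ pairs is examined in constant time. The final meet takes $O(n^2)$ time.
\end{proof}

\section{Conclusion}

For strict preferences and consistent utilities, two greedy continuations of deferred acceptance and one meet suffice to minimize the utility gap. The correctness proof uses only that $\gap$ is monotone under inclusion of intervals, so it applies to any function of the smallest and largest utility with this property. The two sweeps do not depend on that function and can be shared among several objectives.

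\begin{thebibliography}{99}

\bibitem{Ada00}
H.~Adachi.
On a characterization of stable matchings.
\emph{Economics Letters}, 68:43--49, 2000.

\bibitem{BB00}
M.~Ba\"{\i}ou and M.~Balinski.
Many-to-many matching: stable polyandrous polygamy (or polygamous polyandry).
\emph{Discrete Applied Mathematics}, 101:1--12, 2000.

\bibitem{BAM07}
V.~Bansal, A.~Agrawal, and V.~S. Malhotra.
Polynomial time algorithm for an optimal stable assignment with multiple partners.
\emph{Theoretical Computer Science}, 379:317--328, 2007.

\bibitem{CM20}
F.~Cooper and D.~Manlove.
Algorithms for new types of fair stable matchings.
arXiv:2001.10875, 2020.

\bibitem{CS26}
G.~Cs\'aji and Z.~Sun.
Maximally diverse stable matchings: optimizing arbitrary institutional objectives.
arXiv:2604.27823, 2026.

\bibitem{EMMM12}
P.~Eirinakis, D.~Magos, I.~Mourtos, and P.~Miliotis.
Finding all stable pairs and solutions to the many-to-many stable matching problem.
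\emph{INFORMS Journal on Computing}, 24:245--259, 2012.

\bibitem{Fle03}
T.~Fleiner.
A fixed-point approach to stable matchings and some applications.
\emph{Mathematics of Operations Research}, 28:103--126, 2003.

\bibitem{FFK24}
T.~Fleiner, A.~Frank, and T.~Kir\'aly.
A new approach to bipartite stable matching optimization.
arXiv:2409.04885, 2024.

\bibitem{GS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69:9--15, 1962.

\bibitem{Garg18}
V.~K. Garg.
Applying predicate detection to the constrained optimization problems.
arXiv:1812.10431, 2018.

\bibitem{Gus87}
D.~Gusfield.
Three fast algorithms for four problems in stable marriage.
\emph{SIAM Journal on Computing}, 16:111--128, 1987.

\bibitem{HM05}
J.~W. Hatfield and P.~R. Milgrom.
Matching with contracts.
\emph{American Economic Review}, 95:913--935, 2005.

\bibitem{HZ24}
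H.~Hosseini and D.~Zhang.
Bandit learning in matching markets: utilitarian and Rawlsian perspectives.
arXiv:2412.00301, 2024.

\bibitem{ILG87}
R.~W. Irving, P.~Leather, and D.~Gusfield.
An efficient algorithm for the ``optimal'' stable marriage.
\emph{Journal of the ACM}, 34:532--543, 1987.

\bibitem{Kato93}
A.~Kato.
Complexity of the sex-equal stable marriage problem.
\emph{Japan Journal of Industrial and Applied Mathematics}, 10:1--19, 1993.

\bibitem{Knu76}
D.~E. Knuth.
\emph{Mariages stables et leurs relations avec d'autres probl\`emes combinatoires}.
Les Presses de l'Universit\'e de Montr\'eal, 1976.

\bibitem{MPTW84}
S.~Martello, W.~R. Pulleyblank, P.~Toth, and D.~de~Werra.
Balanced optimization problems.
\emph{Operations Research Letters}, 3:275--278, 1984.

\bibitem{MW71}
D.~G. McVitie and L.~B. Wilson.
The stable marriage problem.
\emph{Communications of the ACM}, 14:486--490, 1971.

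\bibitem{SY26}
Y.~Sheng and Y.~Yokoi.
Stable matchings with minimum utility gap.
arXiv:2607.07160, 2026.

\end{thebibliography}

\appendix

\section{A Faster Implementation and an Example}
\label{app:extra}

\begin{theorem}
\label{thm:fast}
Under the assumptions of Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} can be implemented in $O(n^2\log n+n^2T_v)$ time.
\end{theorem}

\begin{proof}
\emph{The sweeps.}
After tabulating all ranks in $O(n^2)$ time, we maintain:
\begin{itemize}
\item the length of each prefix $P(s)$;
\item each set $M_P(a)$ with its size, both as a balanced search tree ordered by $\succ_a$ and as an incidence vector, which an evaluation of $v_a$ reads in place;
\item the set of active students and the number of students above capacity;
\item the set of agents of $A$ whose partners have changed since the last record (initially $A$);
\item for each side, a balanced search tree of its agents in $A$, keyed by their last computed utilities.
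\end{itemize}
A proposal affects at most three agents and is processed in $O(\log n)$ time. Whenever $P$ is settled, we evaluate the utilities of the changed agents and update their keys. This makes at most $|A|+3|E|$ evaluations and updates per sweep. The agent $a$, its key student, and the values $\lo_S,\hi_S,\lo_L,\hi_L$ can then be read in $O(\log n)$ time. A record stores only these four values and its iteration number. The two matchings finally chosen are recovered by repeating the sweeps.

\emph{The choice of the pair.}
Give $M\in\M_S$ and $M'\in\M_L$ the labels
\[
\bigl(\lo_S(M),\ \max\{\hi_L(M),\hi_S(M)\}\bigr)
\quad\text{and}\quad
\bigl(\min\{\lo_S(M'),\lo_L(M')\},\ \hi_L(M')\bigr),
\]
respectively. Then $\alpha(M,M')$ is the smaller first coordinate and $\beta(M,M')$ is the larger second coordinate. Process the records of both lists together, in non-increasing order of first coordinate. For each list, remember a processed record with the smallest second coordinate. After each step at which both lists have a remembered record, evaluate that pair, and at the end return the best pair evaluated. This takes $O(n^2\log n)$ time.

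Consider a pair that attains the minimum in line~\ref{line:pair} of Algorithm~\ref{alg:main}, with interval $[\alpha^*,\beta^*]$. Just after the later of its two records is processed, both remembered records have first coordinate at least $\alpha^*$ and second coordinate at most $\beta^*$. Their interval is contained in $[\alpha^*,\beta^*]$, so they also attain the minimum.
\end{proof}

\begin{example}[The meet cannot be omitted]
Take two disjoint copies, $i=1,2$, of the standard unit-capacity market with two stable matchings, which is also used in \cite{SY26}:
\[
s_i:\ell_i\succ\ell_i',\qquad s_i':\ell_i'\succ\ell_i,\qquad
\ell_i:s_i'\succ s_i,\qquad \ell_i':s_i\succ s_i'.
\]
Let $A=\{s_1,\ell_2\}$. Student $s_1$ values her first and second choices at $3$ and $2$, and laboratory $\ell_2$ values its first and second choices at $2$ and $1$. In terms of the vector $(u_{s_1},u_{\ell_2})$, the sweep for $S$ records $(3,1)$ and $(2,1)$, and the sweep for $L$ records $(3,1)$ and $(3,2)$. None of these is optimal. The optimum $(2,2)$ is the meet of $(2,1)$ and $(3,2)$.
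\end{example}

\end{document}
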